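# The exact cost of enforcing delayed strong detectability in sparse random automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-event system is delayed strongly detectable if, after a bounded transient, its outputs reveal each of its states within a bounded number of further steps. Zhang and Giua proposed to enforce this property by permanently disabling transitions. We determine how much behavior this method can preserve in a typical plant.

The plant is a random automaton with $n\to\infty$ states, $q\ge2$ labels and independent transitions, on average $d>1$ per state, where $d$ and $q$ are fixed. The initial state is unknown, all transitions are observable and controllable, and deadlocks are allowed. We prove that the largest exponential growth rate of a detectable restriction converges in probability to
$$\min\Big\{d,\ q,\ \sqrt{\max\{d,q\}}\Big\}.$$
Randomized polynomial-time algorithms come arbitrarily close to this value with delay $O(\log n)$. The limit is the same when the delay is arbitrary and every transition may also be relabeled.

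With high probability, disabling $n^{o(1)}$ transitions suffices if $q>d^2$, whereas a constant fraction must be disabled under every labeling if $q<d^2$. Supervisors that see the transitions and remember sufficiently many of them reach growth rate $\min\{d,q\}$ in the limit.

## 1 Introduction

*Detectability* asks whether the state of a system can be recovered from what its sensors report. For *discrete-event systems* modeled by *finite-state automata* (FSAs), Shu, Lin and Ying [1] introduced *strong detectability*: every sufficiently long output sequence must determine the current state. Shu and Lin [2] relaxed this by letting the estimator read some further outputs before it answers. Zhang and Giua [3] studied the resulting notion of *$K$-delayed strong detectability*, and verified it in polynomial time for all FSAs by a concurrent-composition method.

A plant that fails the test has to be modified. Supervisory control does this with a controller built from an observer of exponential size [4, 5]. Zhang and Giua proposed instead to disable a fixed set of transitions. They showed that disabling more transitions never destroys detectability, so feasibility is easy to decide, and they sought a disabled set that is as small as possible. Their procedure gives no guarantee on how much of the plant survives. Two questions therefore remain. How much behavior has to be given up? And how much of it could be saved by choosing the labels well?

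For a small example, take two states, each with a loop labeled $a$ and a transition labeled $b$ to the other state. The number of runs doubles at each step. To obtain detectability from an unknown initial state, one must disable a loop and a $b$-transition, and exponential growth is lost. If instead each transition is relabeled by the state it enters, nothing has to be disabled.

In general, suppose that the number of runs grows by a factor $d$ per step and that there are $q$ labels. Counting shows that a detectable modification grows by a factor of at most $\min\{d,q\}$. The example suggests that good labels might attain this bound. We show that for sparse random plants with unknown initial state they do not, throughout the range $\sqrt q<d<q^2$.

Our contributions, all for the random model of Section 2, are the following.

(1) We find the limit of the best growth rate obtainable by disabling transitions, and show that relabeling does not increase it (Theorem 5). The main part is an upper bound that holds simultaneously for all disabled sets, labelings and delays (Theorem 1). We also find the limit for supervisors with an arbitrarily long finite memory of past transitions (Theorem 6).

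| Range | Disabling, with or without relabeling | Supervisor with memory |
|---|---|---|
| $1<d\le\sqrt q$ | $d$ | $d$ |
| $\sqrt q\le d\le q$ | $\sqrt q$ | $d$ |
| $q\le d\le q^2$ | $\sqrt d$ | $q$ |
| $q^2\le d$ | $q$ | $q$ |

At $d=q$, the best memoryless design keeps exactly half of the entropy, that is, of the logarithm of the growth rate.

(2) We show that all but $o(n)$ transitions can be kept exactly when $q\ge d^2$ (Theorems 2 and 3). A memoryless sensor thus needs twice as many bits per step as the plant generates.

(3) We give randomized polynomial-time synthesis algorithms that approach the optimal growth rate with logarithmic delay (Theorems 3 and 4).

Delayed strong detectability with unknown initial state is essentially the property of being a *local automaton* [6]. The closest work on choosing labels is that of Jungers and Blondel [7]. They proved two label-minimization problems NP-complete and asked for the least number of edge labels that gives detectability without delay. Han, Suri and Yan [8] studied a variant on lattices.

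For encoders with memory, the counting bound is known to be essentially attainable, by Krieger's embedding theorem [9] and its versions for a prescribed labeling [10, 11]. We know of no earlier result that locates the threshold, or the optimal growth rate, for memoryless designs of random plants. Our upper bound uses Parry's Markov chain [12], Krivelevich's idea of finding expanders in locally sparse graphs [13], and hypergraph containers [14, 15].

Section 2 contains preliminaries. Section 3 proves the upper bound, and Section 4 applies it to the number of disabled transitions. Section 5 gives the synthesis algorithms. Section 6 concludes and is followed by a discussion of supervisors with memory.

## 2 Preliminaries

Let $X$ be a set of $n$ states and $\Sigma$ a set of $q\ge2$ labels. Every state is initial, and every transition is observable and can be disabled individually. Event names then play no role, so we identify an FSA with a set $H\subseteq X\times\Sigma\times X$ of transitions.

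A transition $e$ leads from its tail $e^-$ to its head $e^+$. A *run* $\omega$ is a sequence of consecutive transitions, and $|\omega|$ is its length. A *cycle* is a nonempty closed run with no other repetition of states. The *degree* $\deg(x)$ is the in-degree plus the out-degree of $x$.

Let $A_H(x,y)$ be the number of transitions from $x$ to $y$. The *growth rate* $\lambda(H)$ is the spectral radius of $A_H$. It is attained on some strongly connected component. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm or the corresponding operator norm.

For words $\sigma_1,\sigma_2$, let $\mathcal M(H,\sigma_1,\sigma_2)$ be the set of states occupied after $|\sigma_1|$ steps by runs labeled $\sigma_1\sigma_2$.

**Definition 1** ([2, 3]). An FSA $H$ is *$(k_1,k_2)$-detectable* if $|\mathcal M(H,\sigma_1,\sigma_2)|\le1$ whenever $|\sigma_1|\ge k_1$ and $|\sigma_2|\ge k_2$. It is *$K$-delayed strongly detectable* if it is $(k,K)$-detectable for some $k$. We call it *detectable* if this holds for some $K$.

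Subsets of a detectable FSA are detectable. In a detectable FSA, a label sequence determines its run except for boundedly many steps at the two ends. Hence $\lambda(H)$ is also the growth rate of the generated language, and $\lambda(H)\le q$.

Two different nonempty closed runs with the same label sequence are called *twins*. Repeating them shows that a detectable FSA has no twins.

**Remark 1.** Definition 1 is the $*$-version in [3]. The weaker $\omega$-version considers only prefixes of infinite output sequences. It also excludes twins and implies $\lambda(H)\le q$, which is all that our upper bounds use. The results therefore hold for both versions.

**Definition 2.** A *restriction* of a plant $G$ is an FSA $H\subseteq G$. A *redesign* of $G$ is an FSA $H$ over $\Sigma$ with $A_H\le A_G$ entrywise.

Thus a redesign disables some transitions and relabels the others arbitrarily. Parallel transitions that receive the same label count once. This convention is harmless, because our plants have $O(1)$ parallel pairs in expectation.

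**Problem 1.** Determine the largest growth rate $\Lambda(G)$ of a detectable restriction $H$ of $G$, and the least value $D(G)$ of $|G|-|H|$ over such restrictions. Determine also the corresponding quantities $\Lambda^+(G)$ and $D^+(G)$ for redesigns.

From now on $d>1$ and $q$ are fixed, and $G$ contains each triple of $X\times\Sigma\times X$ independently with probability $d/(qn)$. "With high probability" (whp) means with probability tending to $1$ as $n\to\infty$. Put
$$L=\Big\lfloor\frac{\log n}{5\log(dq)}\Big\rfloor,\qquad\text{so that}\quad d^L,\,q^L\le n^{1/5}.$$

**Lemma 1.** *For each $\zeta>0$ there is $C\ge1$, and for each $\alpha>0$ there is $\kappa>0$, such that for large $n$ the following hold with probability at least $1-\zeta$.*

- **(T1)** *Every set $Z$ of at most $\kappa n$ states spans at most $(1+\alpha)|Z|$ transitions.*
- **(T2)** *For each $j\le L$ and all $x,y$, at most two runs of length $j$ lead from $x$ to $y$. At most $\sqrt n$ transitions lie on cycles of length at most $L$.*
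- **(T3)** *$\sum_x\deg(x)^2\le Cn$.*
- **(T4)** *Every cycle $\Gamma$ satisfies $\sum_{x\in\Gamma}\deg(x)\le C|\Gamma|$. For every $r$, at most $Cd^r|\Gamma|$ states are reachable from $\Gamma$, or can reach $\Gamma$, within $r$ steps.*

*Moreover, $\lambda(G)\to d$ in probability.*

*Proof.* A union bound over sets of size $z$ bounds the failure probability of (T1) by $\sum_{1\le z\le\kappa n}[e^2d(edz/n)^\alpha]^z$. This is $o(1)$ for small $\kappa$. Markov's inequality gives (T3). It also gives the second part of (T2), where the expected number is at most $\sum_{j\le L}d^j$.

For the first part of (T2), explore breadth-first from $x$ to depth $L$. Suppose that two of the transitions met lie outside the search tree. Together with four tree paths they form a subgraph with $m\le4L+2$ transitions and $m-1$ states. The expected number of such subgraphs in $G$ is at most $L^{O(1)}d^{4L+2}/n=o(1)$.

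So whp every search meets at most one extra transition. A run from $x$ to $y$ is then determined by how often it uses that transition. Among runs that use it at least once, the length increases strictly with that number. This proves (T2).

For (T4), let $Z_i$ be a branching process with $Z_0=j$ and offspring law $\mathrm{Bin}(qn,d/(qn))$. Put $t_i=1/(1+d+\dots+d^i)$. Since $e^t-1\le t/(1-t)$ for $0\le t<1$, we have $d(e^{t_{i+1}}-1)\le t_i$. Induction gives $\mathbb E e^{t_iZ_i}\le e^j$. As $Z_i/d^i$ is a martingale, Doob's inequality gives
$$\Pr\big(\sup_iZ_i/d^i>y\big)\le\exp\big(j-(1-1/d)y\big).\tag{1}$$
Condition on the presence of a given cycle of length $j$. The further transitions found by searching forward, or backward, from it are dominated by this process. The expected number of cycles of length $j$ is at most $d^j$. Take $y$ to be a large multiple of $j$ and sum over $j$ to obtain (T4).

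Finally, (1) with $j=1$ and $y=\log^2n$, together with (T2), shows that whp all row sums of $A_G^L$ are $O(d^L\log^2n)$. Hence $\lambda(G)\le d+o(1)$. For $1<d'<d$ and large $n$, the matrix $A_G$ dominates a matrix with independent Bernoulli$(d'/n)$ entries. The spectral radius of the latter converges in probability to $d'$ ([16, Theorem 2.6]; see also [17]). ∎

Properties (T1)–(T4) ignore labels, so they pass to every redesign of $G$.

## 3 An upper bound for all redesigns

**Theorem 1.** *For every $\varepsilon>0$, whp $\Lambda^+(G)<e^\varepsilon\sqrt{\max\{d,q\}}$.*

The two square roots have different origins. Growth above $\sqrt d$ forces a redesign to mix rapidly on a set of linearly many states. If the growth also exceeds $\sqrt q$, then almost any way of adding transitions on that set creates twins. The exceptions are rare enough to allow a union bound over all redesigns.

In Sections 3.1 and 3.2 we fix $0<\varepsilon\le1/2$ and $C$. We let $H$ be a strongly connected FSA on a subset of $X$ with
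$$\lambda:=\lambda(H)\ge e^\varepsilon\sqrt d.$$
We assume that $H$ satisfies (T1)–(T4), with the value $\alpha=\alpha(\varepsilon,C)$ chosen in Lemma 2, and that $n$ is large. Constants never depend on $n$ or $H$.

Let $v>0$ satisfy $A_Hv=\lambda v$ on the states of $H$. The *Parry chain* takes the transition $e$ from $e^-$ with probability $v(e^+)/(\lambda v(e^-))$. From $x$, it follows a given run $\omega$ ending at $y$ with probability
$$\lambda^{-|\omega|}\,v(y)/v(x).\tag{2}$$
Let $P$ be its transition matrix, $\pi$ its stationary distribution, and $\phi(e)$ the stationary probability of $e$. By (2) and stationarity, $r$ consecutive transitions have conditional entropy $r\log\lambda$, given either their first state or their last state.

### 3.1 Finding an expander

**Lemma 2.** *There are constants $\alpha,\theta,\Delta>0$ and $\gamma\in(0,1]$ for which the following holds. There are a set $Y$ of more than $\kappa n$ states and a set $J\subseteq H$ of at least $|Y|$ transitions inside $Y$ such that:*

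- *$\phi(e)\ge\theta/n$ for all $e\in J$;*
- *each state of $Y$ meets at least one and at most $\Delta$ transitions of $J$;*
- *every $g:Y\to\mathbb R$, with mean $\bar g$, satisfies*
$$\sum_{e\in J}\big(g(e^+)-g(e^-)\big)^2\ge\gamma\|g-\bar g\|^2.\tag{3}$$

*Proof.* The flow $\phi$ decomposes into cycles, so $\pi$ is an average of uniform distributions on cycles. By (T4), $\mathbb E_\pi\deg\le C$.

Put $\theta=\alpha/(2C)$ and $\Delta=4C/\alpha$. Let $J'$ consist of the transitions with $\phi(e)\ge\theta/n$ whose two ends have degree at most $\Delta$. Then $\phi(H\setminus J')\le C\theta+2C/\Delta=\alpha$. We claim that, for suitable $\alpha$, some set $Z$ spans more than $(1+2\alpha)|Z|$ transitions of $J'$.

Suppose not. By the fractional form of Hall's theorem, there is a fractional matching of the transitions of $J'$ to their ends that gives each transition weight $1/(1+2\alpha)$. It is an average of matchings. Hence some matching covers transitions of total $\phi$-mass at least $1-3\alpha$.

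Call a transition *up* if it is matched to its tail, *down* if it is matched but not up, and *free* if it is unmatched. A state is the tail of at most one up transition and the head of at most one down transition. A down transition is never followed by an up transition.

The stationary chain enters the type "down" as often as it leaves it, and it can leave only through a free transition. So the pattern "up, down" has probability at most $3\alpha$. Call a block of $r$ transitions *mixed* if it is neither all up nor all down. The probability $p$ of a mixed block is at most $6\alpha r$.

Reversing time interchanges the roles of up and down. We may therefore assume that a block is all down with probability at most $1/2$. Let $N_r(x)$ count the all-down runs of length $r$ from $x$. Such a run is determined by its last state. Hence (T4) gives $\sum_{x\in\Gamma}N_r(x)\le Cd^r|\Gamma|$ for every cycle, and so $\mathbb E_\pi N_r\le Cd^r$.

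Give a run through $x_0,\dots,x_r$ the weight $1/3$ if it is all up, $1/(3N_r(x_0))$ if it is all down, and $\frac13\prod_{i<r}1/\deg(x_i)$ if it is mixed. The weights of the runs from each state sum to at most $1$. Entropy is at most cross-entropy, so
$$r\log\lambda\le\log3+\mathbb E\big[\mathbf 1_{\rm down}\log N_r(x_0)\big]+\sum_{i<r}\mathbb E\big[\mathbf 1_{\rm mixed}\log\deg(x_i)\big].$$
For $F\ge0$, Jensen's inequality gives $\mathbb E[\mathbf 1_E\log F]\le\Pr(E)\log(\mathbb EF/\Pr(E))$. Therefore
$$r\log\lambda\le\log3+1+\tfrac12\log(Cd^r)+rp\log(C/p).$$
Choose $r$ large and then $\alpha$ small, in terms of $\varepsilon$ and $C$. This contradicts $\log\lambda\ge\varepsilon+\frac12\log d$ and proves the claim.

Write $J'[Z]$ for the transitions of $J'$ inside $Z$. Choose a nonempty $Y$ that maximizes $|J'[Y]|/|Y|-\alpha|Y|/n$, and put $J=J'[Y]$. The maximum exceeds $1+\alpha$. So $|J|>(1+\alpha)|Y|$, and (T1) gives $|Y|>\kappa n$.

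Comparing $Y$ with a proper subset $Z$ and with $Y\setminus Z$ shows that the number of transitions of $J$ between the two parts is at least
$$2\alpha|Z|\,|Y\setminus Z|/n\ \ge\ \alpha\kappa\min\{|Z|,|Y\setminus Z|\}.$$
In particular, no state of $Y$ is isolated. Cheeger's inequality for undirected multigraphs now gives (3) with $\gamma=\min\{1,(\alpha\kappa)^2/(2\Delta)\}$. ∎

### 3.2 Mixing after transitions are disabled

Put $s(x)=\theta/(n\pi(x))$ on $Y$ and $s(x)=0$ elsewhere. By Lemma 2, $s(x)\le1$. Mark each visit of the Parry chain to $x$ independently with probability $s(x)$. An *excursion* is the run from one marked visit to the next.

For $x,y\in Y$, let $Q(x,y)$ be the probability that an excursion from $x$ ends at $y$. Given an integer $R$ and a set $S\subseteq H$, call an excursion *admissible* if it has length at most $R$ and avoids $S$. Let $Q_S(x,y)$ be the probability that an excursion from $x$ is admissible and ends at $y$, and put $M_S=(I+Q_S)/2$. Let $\Pi$ be the orthogonal projection of $\mathbb R^Y$ onto the constants.

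**Lemma 3.** *For every $\chi\in(0,1/4)$ there are constants $R,\delta,c>0$ such that the following hold whenever $|S|\le\delta n$. The spectral radius $\rho_S$ of $M_S$ is at least $1-\chi$, and there is a rank-one matrix $\Pi_S$ with*
$$\|\Pi_S-\Pi\|\le\chi,\qquad\|\rho_S^{-\tau}M_S^\tau-\Pi_S\|\le c^{-1}e^{-c\tau}\quad(\tau\ge1).$$
*Moreover, $\lambda(H\setminus S)\ge(1-2\chi)\lambda$.*

*Proof.* We first study $Q$. Given $f\in\mathbb R^Y$, let $g(x)$ be the expected value of $f$ at the first marked visit, time $0$ included, of the chain started at $x$. Then $g=sf+(1-s)Pg$, and $Qf=Pg$ on $Y$. Thus $\pi\cdot(g-Pg)$ equals $(\theta/n)(f-Qf)$ on $Y$ and vanishes elsewhere.

Its sum is zero for every $f$, so $Q$ is doubly stochastic. Multiplying it by $g$ and summing gives
$$\frac\theta n\langle g,f-Qf\rangle=\frac12\sum_{e\in H}\phi(e)\big(g(e^+)-g(e^-)\big)^2,$$
where inner products and norms are taken over $Y$. Also $f-g=(1-s)(f-Qf)$ on $Y$, so $\langle f-g,f-Qf\rangle\ge\|f-g\|^2$. With Lemma 2 we obtain
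$$\langle f,(I-Q)f\rangle\ge\frac\gamma2\|g-\bar g\|^2+\|f-g\|^2\ge\frac\gamma4\|f-\bar f\|^2.\tag{4}$$

Next we pass to $Q_S$. We have
$$\begin{aligned}\langle f,(I-Q_S)f\rangle&=\tfrac12\sum_{x,y}Q_S(x,y)(f(x)-f(y))^2+\tfrac12\sum_{x,y}(Q-Q_S)(x,y)\big(f(x)^2+f(y)^2\big)\\&\ge\tfrac12\langle f,(I-Q)f\rangle.\end{aligned}$$
Since $\|Q_S\|\le1$, every $f$ with mean zero satisfies
$$\|M_Sf\|^2\le\|f\|^2-\tfrac12\langle f,(I-Q_S)f\rangle\le(1-\gamma/16)\|f\|^2.\tag{5}$$

Let $\xi>0$. By Kac's formula, the mean excursion lengths from the states of $Y$ sum to $n/\theta$. So excursions longer than $R$ contribute at most $n/(\theta R)$ to the sum of the entries of $Q-Q_S$. A shorter excursion that uses $S$ starts within $R$ steps of a tail of $S$. By (T3) and the Cauchy–Schwarz inequality, any $yn$ states have at most $\sqrt{Cy}\,n$ predecessors.

Choosing $R$ large and then $\delta$ small therefore makes the entries of $Q-Q_S$ sum to at most $\xi|Y|$. It follows that $\|(I-M_S)\Pi\|$ and $\|\Pi(I-M_S)\|$ are at most $\sqrt\xi$. Hence $M_S$ is within $2\sqrt\xi$ of the block-diagonal matrix
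$$M'=\Pi+(I-\Pi)M_S(I-\Pi),$$
whose second block has norm at most $1-\gamma/32$ by (5).

The resolvent of $M'$ is bounded by a constant on the circles $|z|=1-\gamma/64$ and $|z-1|=\min\{\chi,\gamma/128\}$. For small $\xi$, the resolvent of $M_S$ is uniformly close to it there. The spectral projections of $M_S$ for these circles are then close to $I-\Pi$ and $\Pi$, so they have ranks $|Y|-1$ and $1$. Call the second one $\Pi_S$. Its eigenvalue is $\rho_S$, and Cauchy's formula gives
$$M_S^\tau=\rho_S^\tau\Pi_S+O\big((1-\gamma/64)^\tau\big).$$
This proves the assertions about $M_S$.

Finally, (2) gives
$$Q_S^j(x,y)\le\frac{v(y)}{v(x)}\sum_{i=j}^{Rj}\lambda^{-i}A_{H\setminus S}^i(x,y).$$
Taking $j$th roots shows that the spectral radius $2\rho_S-1$ of $Q_S$ is at most $\lambda(H\setminus S)/\lambda$. ∎

The next definition records what the counting argument needs. It does not refer to $G$.

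**Definition 3.** Let $H_0$ be an FSA on $X$, let $U,V\subseteq X$, and let $\eta>0$. The triple $(H_0,U,V)$ is *$\eta$-saturated* if there are weights $\mu(\omega)\ge0$ on the runs of $H_0$ from $V$ to $U$ of length at most $L$ with the following properties. Here $B$ is the $V\times U$ matrix $B(x,y)=\sum_{\omega:x\to y}\mu(\omega)$.

- **(S1)** All row and column sums of $B$ are at most $2$.
- **(S2)** $\|B-c_0\mathbf 1\mathbf 1^{\mathsf T}\|\le1/\log n$ for some $c_0\ge1/n$.
- **(S3)** $\sum_{\omega:x\to y}\mu(\omega)q^{|\omega|/2}\le n^{-\eta}$ for all $x\in V$ and $y\in U$.

**Lemma 4.** *There are constants $\eta,\delta'>0$ such that the following holds. If $e^\varepsilon\sqrt{\max\{d,q\}}\le\lambda\le q$, then there is an $\eta$-saturated triple $(H_0,U,V)$ with $H_0\subseteq H$ for which at least $\delta'n$ transitions of $H\setminus H_0$ lead from $U$ to $V$.*

*Proof.* Apply Lemma 3 with $\chi$ so small that $1-\chi\ge e^{-\varepsilon/8}$ and $512\chi^2\Delta\le1/4$. Put $\tau=\lfloor L/R\rfloor$. For $|S|\le\delta n$ define
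$$z_S=\frac{\mathbf 1^{\mathsf T}M_S^\tau\mathbf 1}{|Y|},\qquad f_S=\frac{M_S^\tau\mathbf 1}{z_S},\qquad g_S=\frac{(M_S^\tau)^{\mathsf T}\mathbf 1}{z_S}.$$
As $\Pi_S$ has rank one, it equals $(\Pi_S\mathbf 1)(\mathbf 1^{\mathsf T}\Pi_S)/(\mathbf 1^{\mathsf T}\Pi_S\mathbf 1)$. Lemma 3 therefore gives
$$z_S\ge\tfrac12e^{-\varepsilon\tau/8},\qquad\|f_S-\mathbf 1\|,\|g_S-\mathbf 1\|\le8\chi\sqrt{|Y|},\qquad\Big\|\frac{M_S^\tau}{z_S}-\frac{f_Sg_S^{\mathsf T}}{|Y|}\Big\|\le n^{-\Omega(1)}.\tag{6}$$
Call $e\in J$ *good for $S$* if $g_S(e^-)\ge1/2$ and $f_S(e^+)\ge1/2$. By (6), at most $512\chi^2\Delta|Y|\le|J|/4$ transitions of $J$ are not good for $S$.

*Controlling $v$.* For $e\in J$, the ratio $v(e^+)/v(e^-)=\lambda\phi(e)/\pi(e^-)$ lies between $s(e^-)$ and $q$. Its squared logarithm is thus at most $\log^2q+n\pi(e^-)/\theta$. These bounds sum to $O(n)$ over $J$.

By (3), $\log v$ is within $\sqrt{\log n}$ of its mean over $Y$ on a set $Y'\subseteq Y$ with $|Y\setminus Y'|=o(n)$. Let $J_0$ consist of the transitions of $J$ inside $Y'$ that lie on no cycle of length at most $L$. Then $|J\setminus J_0|=o(n)$.

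*Choosing $S$.* If $e\in J_0$, no run of length at most $L$ that starts at $e^+$ or ends at $e^-$ uses $e$. So adding $e$ to the disabled set does not change the numerators of $f_S(e^+)$ and $g_S(e^-)$, and it does not increase $z_S$. Consequently, if $e$ is good for $S\setminus\{e\}$, it is good for $S$.

Let $S=\{e_1,\dots,e_m\}$ consist of $m=\lfloor\min\{\delta,\kappa/4\}n\rfloor$ distinct, uniformly random elements of $J_0$. Given the others, $e_i$ is uniform on at least $|J|/2$ transitions. It is therefore good for $S\setminus\{e_i\}$ with probability at least $1/2$. Fix an $S$ in which at least $m/2$ members are good for $S$, and put
$$H_0=H\setminus S,\qquad V=\{x\in Y':f_S(x)\ge\tfrac12\},\qquad U=\{y\in Y':g_S(y)\ge\tfrac12\}.$$
The good members of $S$ lead from $U$ to $V$.

*Choosing the weights.* Start at $x$ and make a $\mathrm{Bin}(\tau,1/2)$ number of excursions. Let $\mu_0(\omega)$ be the probability that they are all admissible and concatenate to $\omega$. Then $M_S^\tau(x,y)=\sum_{\omega:x\to y}\mu_0(\omega)$, and $\mu_0(\omega)$ is at most (2). For a run from $x\in V$ to $y\in U$, set
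$$\mu(\omega)=\frac{\mu_0(\omega)}{z_Sf_S(x)g_S(y)}\quad\text{if }|\omega|\ge\tau/4,\qquad\mu(\omega)=0\quad\text{otherwise}.$$
Property (S1) follows from the definitions of $f_S$, $g_S$, $U$ and $V$.

An omitted short run consists of fewer than $\tau/4$ excursions. By Hoeffding's inequality, such runs contribute a matrix of norm at most $e^{-\tau/8}$ to $M_S^\tau$. Hence (6) gives (S2) with $c_0=1/|Y|$.

By (2), (6) and (T2), the sum in (S3) is at most
$$2(L+1)\cdot8e^{\varepsilon\tau/8}\cdot e^{2\sqrt{\log n}}\cdot e^{-\varepsilon\tau/4}.$$
Since $\tau=\Theta(\log n)$, this is at most $n^{-\eta}$ for a constant $\eta>0$. ∎

### 3.3 Counting extensions without twins

We need a weighted form of the container theorem [14, 15, 18]. We include a proof, in which the choice of the sets $T$ follows Campos and Samotij [19].

**Lemma 5.** *Let $W$ be a set of at most $N$ elements, with nonnegative weights $\nu$ on its $r$-element subsets. Let $0<p\le1/2$ and $0<\xi<1$. Suppose that, for every nonempty $F\subseteq W$, the $r$-sets containing $F$ have total weight at most $C_0p^{|F|-1}/N$. Call a set* independent *if it contains no $r$-set of positive weight.*

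*Then there are at most $(N+1)^{2pN/\xi}$ subsets of $W$, called* containers*, such that every independent set lies in one of them, and the $r$-sets inside each container have total weight at most $r2^rC_0\xi$.*

*Proof.* Let $W_p$ contain each element of $W$ independently with probability $p$. Put $\Phi(T)=\Pr(W_p\cup T\text{ is independent})$.

Given an independent set $I$, start from $T=\emptyset$ and keep adding elements $u\in I$ with $\Phi(T\cup\{u\})<(1-\xi)\Phi(T)$. Throughout, $(1-p)^N\le\Phi(T)\le(1-\xi)^{|T|}$. So the process stops with $|T|\le2pN/\xi$. At that point $I$ is contained in
$$Z=\{u\in W:\Phi(T\cup\{u\})\ge(1-\xi)\Phi(T)\},$$
which depends only on $T$. These sets $Z$ are the containers.

Let $W'$ have the law of $W_p$ conditioned on $W_p\cup T$ being independent. This event is decreasing. By Harris's inequality and Strassen's theorem, we can couple the two sets so that $W'\subseteq W_p$. Each $u\in Z$ lies in $W'$ with probability $p\,\Phi(T\cup\{u\})/\Phi(T)\ge(1-\xi)p$. Thus $Z'=(Z\cap W_p)\setminus W'$ satisfies $\mathbb E|Z'|\le\xi pN$. It meets every $r$-subset of $Z\cap W_p$ of positive weight.

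Let $\nu_Z$ be the total weight inside $Z$. Let $w(u)$ be the total weight of the $r$-subsets of $Z\cap W_p$ that contain $u$. Then
$$\mathbb E\sum_uw(u)^2=\sum_{E,E'\subseteq Z}\nu(E)\nu(E')\,|E\cap E'|\,p^{2r-|E\cap E'|}\le\frac{r2^rC_0\,\nu_Z\,p^{2r}}{pN}.$$
By the Cauchy–Schwarz inequality,
$$(p^r\nu_Z)^2\le\Big(\mathbb E\sum_{u\in Z'}w(u)\Big)^2\le\xi pN\cdot\mathbb E\sum_uw(u)^2.$$
Together these give $\nu_Z\le r2^rC_0\xi$. ∎

**Lemma 6.** *Fix $\eta,\delta,\beta>0$, let $n$ be large, and put $b=\lceil\delta n\rceil$. For every $\eta$-saturated triple $(H_0,U,V)$ and every label $a$, at most $(\beta n)^b$ sets $I\subseteq U\times\{a\}\times V$ of size $b$ leave $H_0\cup I$ without twins.*

*Proof.* We may assume $\eta\le1/4$. Put $\bar\mu=\mu/(2n)$, which has total mass at most $1$. For each word $w$ of length at most $L$, let
$$m(w)=\bar\mu(\text{runs labeled }w)+\frac{q^{-|w|}}{L+1}.$$
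Then $\sum_wm(w)\le2$. A *block* is an ordered pair $(\omega,\omega')$ of runs with a common label sequence $w$. Give it mass $\bar\mu(\omega)\bar\mu(\omega')/m(w)$. Both marginals of this measure are at most $\bar\mu$.

A block has four endpoints: two starts and two ends. If the values of some of them are prescribed, (S1) and (S3) bound the total mass as follows.

| Prescribed endpoints | Mass at most |
|---|---|
| one | $n^{-1}$ |
| both endpoints of one run | $n^{-1-\eta}$ |
| at least one endpoint of each run | $(L+1)q^Ln^{-2}\le n^{-7/4}$ |
| all four | $(L+1)n^{-2-2\eta}\le n^{-2-\eta}$ |

So prescribing $i\ge1$ endpoints leaves mass at most $n^{-i/2-t}$, with a *gain* $t\ge\eta$. If only starts, or only ends, are prescribed, the gain is at least $1/2$ for $i=1$ and at least $3/4$ for $i=2$.

Let $k=\lceil1/\eta\rceil+1$. Take $k$ blocks $(\omega_i,\omega_i')$, indexed by $\mathbb Z_k$, with the product measure. Let $e_i$ be the triple labeled $a$ from the end of $\omega_i$ to the start of $\omega_{i+1}$, and define $e_i'$ likewise. We call these $2k$ triples the *links*. If they are distinct and all belong to $I$, then
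$$\omega_1e_1\cdots\omega_ke_k\qquad\text{and}\qquad\omega_1'e_1'\cdots\omega_k'e_k'$$
are twins in $H_0\cup I$.

Prescribing one link leaves mass at most $n^{-2}$. We claim that
$$\text{prescribing }j\ge2\text{ links leaves mass at most }n^{-j-1-\eta}.\tag{7}$$
Since $2j$ endpoints are prescribed, it suffices to show that the gains sum to at least $1+\eta$. Let $\mathcal I$ be the set of indices $i$ for which $e_i$ or $e_i'$ is prescribed.

- If $\mathcal I=\mathbb Z_k$, the total gain is at least $k\eta\ge1+\eta$.
- If $\mathcal I=\{i\}$, both $e_i$ and $e_i'$ are prescribed. Blocks $i$ and $i+1$ each gain $3/4$.
- Otherwise, take a maximal cyclic interval $[i_1,i_2]$ of $\mathcal I$. Only ends are prescribed in block $i_1$, and only starts in block $i_2+1$, so each gains at least $1/2$. At least one further block has a prescribed endpoint and gains $\eta$.

This proves (7). In particular, the configurations in which two links coincide have total mass $O(n^2\cdot n^{-3-\eta})=o(1)$.

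Give each $2k$-element subset of $W=U\times\{a\}\times V$ the total mass of the configurations having that set of links. Apply Lemma 5 with
$$r=2k,\qquad N=n^2,\qquad p=n^{-1-\eta/(2k)},\qquad C_0=(2k)^{2k},\qquad\xi=1/\log n.$$
We obtain $e^{o(n)}$ containers that cover all the sets $I$ being counted. For each container $Z$, the configurations with all links in $Z$ have mass $o(1)$, uniformly.

It remains to show that containers are small. Let $\hat Z$ be the $U\times V$ indicator matrix of $Z$ divided by $n$. Its Frobenius norm is at most $1$. The tuples $(\omega_1,\dots,\omega_k)$ with $e_1,\dots,e_k\in Z$ have $\bar\mu^{\otimes k}$-mass
$$y=2^{-k}\operatorname{tr}\big((B\hat Z)^k\big).$$
We have $\|B\|\le2$. The trace of a product of at least two matrices is bounded in absolute value by the product of their Frobenius norms. So, by (S2), replacing $B$ with $c_0\mathbf 1\mathbf 1^{\mathsf T}$ changes the trace by $o(1)$. Hence
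$$y\ge2^{-k}(|Z|/n^2)^k-o(1).$$
Write $y=\sum_{\mathbf w}y_{\mathbf w}$ according to the label sequences $\mathbf w=(w_1,\dots,w_k)$. By the Cauchy–Schwarz inequality, the configurations with all $2k$ links in $Z$ have mass
$$\sum_{\mathbf w}\frac{y_{\mathbf w}^2}{m(w_1)\cdots m(w_k)}\ge2^{-k}y^2.$$
Therefore $|Z|=o(n^2)$. The number of sets $I$ is at most $e^{o(n)}\binom{o(n^2)}b\le(\beta n)^b$. ∎

### 3.4 Proving Theorem 1

We may assume $\varepsilon\le1/2$. Fix $\zeta>0$. Take $C$ from Lemma 1, then $\alpha$ from Lemma 2, and then $\kappa$ from Lemma 1. Take $\eta$ and $\delta'$ from Lemma 4, and put $b=\lceil\delta'n/q\rceil$.

Suppose that $G$ satisfies (T1)–(T4) and has a detectable redesign of growth rate at least $e^\varepsilon\sqrt{\max\{d,q\}}$. Apply Lemma 4 to a strongly connected component with the same growth rate. Among the transitions it provides, take $b$ with a common label $a$. We obtain an $\eta$-saturated triple $(H_0,U,V)$ and a $b$-element set $I\subseteq U\times\{a\}\times V$, disjoint from $H_0$, such that $H_0\cup I$ is a redesign of $G$ without twins.

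A fixed FSA $F$ is a redesign of $G$ with probability at most
$$\prod_{x,y}\binom q{A_F(x,y)}\Big(\frac d{qn}\Big)^{A_F(x,y)}\le(d/n)^{|F|}.$$
Sum over $a$, $U$, $V$, $H_0$ and $I$. By Lemma 6, for every fixed $\beta>0$ and large $n$, the probability that such objects exist is at most
$$q\,4^n\sum_{H_0}(d/n)^{|H_0|}(\beta n)^b(d/n)^b\le q\,4^ne^{qdn}(\beta d)^b.$$
This tends to zero if $\beta$ is small enough. The conclusion of the theorem thus fails with probability at most $\zeta+o(1)$, and $\zeta$ was arbitrary. ∎

## 4 Application to the number of disabled transitions

**Theorem 2.** *If $q<d^2$, there is $c>0$ such that whp $D(G)\ge D^+(G)\ge cn$. In particular, whp no assignment of $q$ labels to the transitions of $G$ makes it $K$-delayed strongly detectable for any $K$.*

*Proof.* Choose $0<\varepsilon\le1/2$ with $e^{2\varepsilon}\sqrt{\max\{d,q\}}<d$, and choose $\chi$ with $1-2\chi\ge e^{-\varepsilon}$. For large $n$, with probability at least $1/2$, the plant satisfies (T1)–(T4), the conclusion of Theorem 1, and $\lambda(G)\ge e^{2\varepsilon}\sqrt{\max\{d,q\}}$.

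Apply the last assertion of Lemma 3 to a component of $G$ with growth rate $\lambda(G)$. Every redesign that loses at most $\delta n$ transitions has growth rate at least $e^\varepsilon\sqrt{\max\{d,q\}}$, so it is not detectable. Thus $\Pr(D^+(G)>\delta n)\ge1/2$.

Adding or removing one transition changes $D^+(G)$ by at most $1$, because subsets of detectable FSAs are detectable. The Efron–Stein inequality gives $\operatorname{Var}D^+(G)\le dn$. By Chebyshev's inequality, whp $D^+(G)\ge\delta n/2$. ∎

## 5 Polynomial-time synthesis algorithms

We now give two constructions that match the upper bounds. Neither changes any label.

### 5.1 Synthesizing growth rate $\min\{d,\sqrt q\}$

The first construction works in the concurrent composition of [3]. Let $G'$ be obtained from $G$ by disabling all transitions on cycles of length at most $\sqrt{\log n}$. By Markov's inequality, whp only $n^{o(1)}$ transitions are disabled.

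A *pair* consists of two runs of $G'$ with the same nonempty label sequence. Its *support* is the multigraph formed by its transitions. If the support has $m$ transitions and $m-s$ states, we call $s$ the *excess*; always $s\ge-2$. The *pattern* of a pair records its states and which of its transitions coincide, but not its labels. The following count is of the kind used in trace methods for random graphs.

**Lemma 7.** *Fix $c>0$ and put $N=\lceil c\log n\rceil$. For given $m$ and $s$, the number of possible patterns of length at most $N$ is at most $n^{m-s}\exp\big(O((s+3)\sqrt{\log n})\big)$.*

*Proof.* List the transitions in order of first use, going through the first run and then the second. Call a listed transition *closing* if its head has been visited before. There are at most $s+2$ closing transitions.

The tail of a listed transition is the head of the preceding one, unless the preceding one is closing or a new run has begun. The support is therefore specified by the names of its $m-s$ states and by $O(s+3)$ integers of size $O(N)$.

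At most two states of the support have no outgoing transition. Hence its nonzero out-degrees $d_x$ satisfy $\sum(d_x-1)\le s+2$, and their product is at most $2^{s+2}$. The support has no cycle of length at most $\sqrt{\log n}$, so a run of length at most $N$ visits each state $O(\sqrt{\log n})$ times. Given its start and length, such a run can thus be chosen in $2^{O((s+2)\sqrt{\log n})}$ ways. ∎

The requirement that the two label sequences agree divides the $m$ transitions of a pattern into classes with a common label. If there are $h$ classes, the expected number of pairs with that pattern is at most
$$q^h\big(d/(qn)\big)^m.\tag{8}$$

**Theorem 3.** *If $q>d^2$, a polynomial-time algorithm finds an $(N,N)$-detectable restriction of $G$ with $N=O(\log n)$. Whp it disables $n^{o(1)}$ transitions and leaves growth rate at least $d-o(1)$.*

*For all $d$ and $q$ and each fixed $\varepsilon>0$, a randomized polynomial-time algorithm whp finds an $(N,N)$-detectable restriction with $N=O(\log n)$ and growth rate at least $\min\{d,\sqrt q\}-\varepsilon$. If $q=d^2$, then $D(G)/n\to0$ in probability.*

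*Proof.* Let $q>d^2$, and choose $c$ in Lemma 7 so that $(d/\sqrt q)^N\le n^{-3}$. Call a pair *split* if its two runs use different transitions at every step. Call a split pair *bad* if it has length $N$, or if it is shorter and its runs have a common start and a common end.

Starting from $G'$, the algorithm repeatedly finds a bad pair and disables one of its transitions, until none remains. A bad pair can be found in polynomial time by dynamic programming in the concurrent composition.

The result is $(N,N)$-detectable. Indeed, suppose that two equally labeled runs occupy different states at a time that has at least $N$ steps on each side. Move backward and forward from that time until the states agree or the runs end. The resulting pair is split. Either it has length at least $N$, or it has a common start and a common end. In both cases it contains a bad pair.

We now count the bad pairs of $G'$. In a split pair every label class has at least two transitions, so $h\le m/2$. By Lemma 7 and (8), the expected number with given $m$ and $s$ is at most
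$$n^{-s}(d/\sqrt q)^m\exp\big(O((s+3)\sqrt{\log n})\big).$$
The terms with $s\ge0$ sum to at most $n^{o(1)}$.

If $s<0$, some component of the support is a tree. Two different runs with a common start and end cannot lie in a tree, so the pair has length $N$. A run in a tree repeats no transition, so $m\ge N$. These terms therefore sum to $o(1)$.

Each iteration destroys a bad pair, so whp the algorithm disables $n^{o(1)}$ transitions in total. Since $\lambda(G)\to d>\sqrt d$, Lemmas 1 and 3 show that the remaining growth rate is at least $d-o(1)$.

If $q\le d^2$, choose $d'\in(1,\sqrt q)$ close to $\sqrt q$, and first keep each transition independently with probability $d'/d$. This produces the random plant with parameter $d'$, to which the first part applies. When $q=d^2$, the total number of disabled transitions is $(d-d'+o(1))n$, and $d-d'$ can be made arbitrarily small. ∎

### 5.2 Synthesizing growth rate $\min\{\sqrt d,q\}$

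When $d>q$, it is better to make all cycles pass through one state that the estimator can recognize.

**Theorem 4.** *If $d>q$ and $\varepsilon>0$ is fixed, a polynomial-time algorithm whp finds an $(N,N)$-detectable restriction of $G$ with $N=O(\log n)$ and growth rate at least $\min\{\sqrt d,q\}-\varepsilon$.*

*Proof.* Fix $1<u<\min\{d/q,q\}$. It suffices to obtain growth rate $\sqrt{qu}-o(1)$.

Let $h$ be the largest integer with $(qu)^h\le n/\log^2n$, and put $t=\lceil\sqrt h\rceil$. Fix two labels $a\ne b$. Call a word $w$ of length at most $h$ *allowed* if $w_i=a$ whenever $i\le t$, and $w_i=b$ whenever $i>t$ and $i\equiv1\pmod t$. There are $q^{h-O(\sqrt h)}$ allowed words of length $h$. Put $m_0=1$ and $m_j=\lceil m_*u^j\rceil$ for $j\ge1$, where $m_*$ is a large constant.

An *attempt* proceeds as follows, with all choices made according to a fixed order.

1. Choose an unused state $o$, and set $X_w^+=X_w^-=\{o\}$ for the empty word $w$.
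2. Go through the allowed words $wc$, with $c\in\Sigma$, in order of length. Let $X_{wc}^+$ consist of $m_{|w|+1}$ unused states, each receiving a transition labeled $c$ from $X_w^+$. Keep one such transition for each of them.
3. Construct the sets $X_w^-$ in the same way with all directions reversed.

The attempt fails if some step finds too few states. We make at most $\lceil\log n\rceil$ attempts. Each uses $O(n/\log^2n)$ states, so $(1-o(1))n$ states always remain unused.

No triple is examined twice. Hence, given the past, the number of candidates at a step with $|w|=j$ is binomial with mean $(1-o(1))m_jd/q$. The two steps with $j=0$ succeed with probability bounded away from zero. Since $u<d/q$, Chernoff's inequality bounds the failure probability of a step with $j\ge1$ by $e^{-c'm_j}$, where $c'>0$ does not depend on the large constant $m_*$. Choose $m_*$ so that $2\sum_{j\ge1}q^{j+1}e^{-c'm_j}\le1/2$. Each attempt then succeeds with conditional probability bounded away from zero, so whp some attempt succeeds.

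Take the first successful attempt. For each ordered pair $w,w'$ of allowed words of length $h$, keep one transition labeled $b$ from $X_w^+$ to $X_{w'}^-$, if there is one. These triples have not been examined. As $m_h^2=o(n)$, each pair succeeds independently with probability $\Theta(u^{2h}/n)$. Whp the number of successful pairs is
$$(qu)^{2h}n^{-1-o(1)}=n^{1-o(1)}.$$

Each successful pair gives one cycle of length $2h+1$ through $o$. Disable every transition that is not on one of these cycles. The remaining growth rate is $n^{(1-o(1))/(2h+1)}=\sqrt{qu}-o(1)$.

The cycle for $w,w'$ is labeled by $w$, then $b$, then the reverse of $w'$. Different cycles thus have different label sequences. In any run, the factor $a^{2t}$ occurs only centered at a visit to $o$, and it occurs at every such visit that is at least $t$ steps from both ends. With $N=2h+1+t$ labels on each side of a given time, the estimator locates the surrounding visits to $o$ and identifies the cycle between them. ∎

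We can now solve the growth-rate part of Problem 1.

**Theorem 5.** *For fixed $d>1$ and $q\ge2$, both $\Lambda(G)$ and $\Lambda^+(G)$ converge in probability to*
$$\min\Big\{d,\ q,\ \sqrt{\max\{d,q\}}\Big\}.$$

*Proof.* We have $\Lambda(G)\le\Lambda^+(G)\le\min\{\lambda(G),q\}$. Lemma 1 and Theorem 1 therefore give the upper bound. The lower bound is Theorem 3 when $d\le q$, and Theorem 4 when $d>q$. ∎

**Example 1.** Let $d=4$, so that the plant generates two bits per step. With four labels, the best redesign has limiting growth rate $2$, and with nine labels it has limiting growth rate $3$. With fifteen labels, a constant fraction of the transitions must still be disabled. With seventeen labels, disabling $n^{o(1)}$ transitions suffices, even though the labels are assigned at random.

## 6 Concluding remarks

For sparse random FSAs with unknown initial state, we determined the largest growth rate compatible with delayed strong detectability when transitions are disabled permanently. Logarithmic delay and the given labels already come arbitrarily close to it. Almost all transitions can be kept exactly when the number of labels is at least the square of the mean out-degree.

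The assumption on the initial state matters: from a known initial state, any labeling that distinguishes the transitions leaving each state reveals the whole run. Structured plants, such as the example in the introduction, can also do better than random ones. We have not treated uncontrollable transitions or liveness requirements.

## Discussion on supervisors with memory

We finally show that the gap between Theorem 5 and the counting bound is due to the absence of memory.

A *supervisor with window $M$* sees the last $M$ transitions of the plant, and is given by a set of permitted runs of length $M+1$. The states of its closed loop are the runs of length $M$, all of them initial. Each permitted run is a transition from its prefix to its suffix and carries its last label. Window $0$ gives exactly the restrictions. Let $\Lambda^{\rm mem}(G)$ be the supremum of the growth rates of detectable closed loops, over all $M$.

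We use the following result ([11, Lemma 3.2]; see also [10]). Let a sliding block code map an irreducible shift of finite type onto a sofic shift of entropy $h_0>0$. Then, for every $\varepsilon>0$, the code is injective on some subshift of finite type of entropy at least $h_0-\varepsilon$.

**Theorem 6.** *For fixed $d>1$ and $q\ge2$, $\Lambda^{\rm mem}(G)\to\min\{d,q\}$ in probability.*

*Proof.* A detectable closed loop has growth rate at most $\min\{\lambda(G),q\}$, which gives the upper bound. For the lower bound, random thinning lets us assume $d\le q$.

Consider the pairs of length $N=\lceil c\log n\rceil$ in $G'$. Their label classes satisfy $h\le\min\{m,N\}$, so $q^h(d/q)^m\le d^N$. By Lemma 7 and (8), their expected number is at most $n^{2+o(1)}d^N$. Whp there are at most $n^3d^N$ of them, and hence at most $(n^3d^N)^j$ pairs of length $jN$ for every $j$.

By Lemmas 1 and 3, whp $G'$ has a strongly connected component with growth rate $\lambda'\ge d-o(1)$. By the Cauchy–Schwarz inequality, this component generates at least $(\lambda')^{2jN}/(n^3d^N)^j$ words of length $jN$. Its language therefore has growth rate at least $(d-o(1))e^{-3/c}$, where $c$ can be taken arbitrarily large.

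Apply the quoted result to the labeling of this component. Choose $M$ so that the resulting subshift is determined by its blocks of length $M+1$, and permit exactly those blocks. Every nonempty run of the closed loop extends in both directions, and the labeling is injective on bi-infinite runs. By compactness, the closed loop is $(k,k)$-detectable for some $k$. Its growth rate can be made arbitrarily close to that of the language above. ∎

The window in Theorem 6 may depend on the plant. We leave open how large it must be to improve on Theorem 5.

## References

1. S. Shu, F. Lin, H. Ying. Detectability of discrete event systems. *IEEE Trans. Automat. Control* 52 (2007).
2. S. Shu, F. Lin. Delayed detectability of discrete event systems. *IEEE Trans. Automat. Control* 58 (2013).
3. K. Zhang, A. Giua. Revisiting delayed strong detectability of discrete-event systems. arXiv:1910.13768 (2019).
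4. S. Shu, F. Lin. Enforcing detectability in controlled discrete event systems. *IEEE Trans. Automat. Control* 58 (2013).
5. X. Yin, S. Li. Supervisory control for delayed detectability of discrete event systems. *Proc. IEEE CASE* (2019).
6. M.-P. Béal, J. Senellart. On the bound of the synchronization delay of a local automaton. *Theoret. Comput. Sci.* 205 (1998).
7. R. M. Jungers, V. D. Blondel. Observable graphs. *Discrete Appl. Math.* 159 (2011).
8. F. Han, S. Suri, X. Yan. Observability of lattice graphs. arXiv:1505.02224 (2015).
9. W. Krieger. On the subsystems of topological Markov chains. *Ergodic Theory Dynam. Systems* 2 (1982).
10. S. MacDonald. Encoding subshifts through sliding block codes. arXiv:2210.08150 (2022).
11. B. Marcus, T. Meyerovitch, K. Thomsen, C. Wu. Factorizable embeddings and the period of an irreducible sofic shift. arXiv:2508.02554 (2025).
12. W. Parry. Intrinsic Markov chains. *Trans. Amer. Math. Soc.* 112 (1964).
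13. M. Krivelevich. Finding and using expanders in locally sparse graphs. *SIAM J. Discrete Math.* 32 (2018).
14. J. Balogh, R. Morris, W. Samotij. Independent sets in hypergraphs. *J. Amer. Math. Soc.* 28 (2015).
15. D. Saxton, A. Thomason. Hypergraph containers. *Invent. Math.* 201 (2015).
16. S. Coste. Sparse matrices: convergence of the characteristic polynomial seen from infinity. arXiv:2106.00593 (2021).
17. C. Bordenave, S. Coste, R. R. Nadakuditi. Detection thresholds in very sparse matrix completion. *Found. Comput. Math.* 23 (2023).
18. R. Nenadov, H. T. Pham. Short proof of the hypergraph container theorem. Preprint (2024).
19. M. Campos, W. Samotij. Towards an optimal hypergraph container lemma. Preprint (2024).
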